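# Under Clock Drift, Bounded RCC with a Margin Computes Only Counter-Free FSA, Even with Arbitrary Continuous Transfer Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical limitations of Recurrent Cascade Correlation (RCC) assume that the units are sigmoidal or take a fixed finite number of values. Some such assumption is unavoidable when the network receives one exact symbol per step, since one continuous unit can then model any finite-state automaton (FSA). Here the input is instead a continuous signal, sampled at intervals that may vary within an arbitrarily narrow range. It is proven that an RCC network with bounded units, which separates its outputs by a fixed margin, can then model a minimal FSA *only if the FSA is counter-free*. This holds for *any* continuous transfer functions and any number of units. In particular, no such network can count its input symbols modulo two. For pulse-coded inputs the characterization is exact: sigmoid RCC networks model every counter-free FSA, while two mutually connected units model every FSA.

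## 1  Introduction

In the RCC network of Fahlman (1991), as in the networks of Bachrach (1988) and Mozer (1988), the only feedback a unit receives is its own last output. It has long been asked whether the weaknesses of these networks are due to this structure or merely to their transfer functions (Ring, 1998; Knorozova and Ronca, 2024a). This paper shows that, for bounded continuous units that must keep a margin, the structure is responsible as soon as the input is not locked to the network's clock.

A network of $N$ units computes

$$V_x(t)=f_x\big(\vec i(t),\,V_x(t-1),\,V_{x-1}(t),\dots,V_0(t)\big),\qquad 0\le x<N, \tag{1}$$

from fixed initial values, where $\vec i(t)$ is the input. Call it a *continuous RCC network* if every $f_x$ is continuous with values in $[0,1]$. The $f_x$ may be non-monotone, chaotic, or nowhere differentiable. Any bounded range can be rescaled to $[0,1]$. Stacks of bounded layers with real element-wise recurrence, joined by continuous feedforward maps, are included.

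Each symbol $a$ of the FSA is presented as a continuous *waveform* $\varphi_a:[0,1]\to\mathbb R^d$, and all waveforms begin and end at one common value. An input word $a_1a_2\dots$ gives the signal

$$s(\tau)=\varphi_{a_{n+1}}(\tau-n)\qquad\text{for } n\le\tau\le n+1 .$$

The network samples this signal:

$$\vec i(t)=s(\tau_t),\qquad \tau_0=0,\qquad \tau_t-\tau_{t-1}\in J=[\alpha,\beta],\qquad 0<\alpha<\beta. \tag{2}$$

The *steps* $\tau_t-\tau_{t-1}$ may vary freely within the *drift range* $J$, which may be as narrow as one likes. A *window* $W\subseteq[0,1)$ of positive length is also fixed. Whenever $\tau_t\in n+W$, the time $t$ is a *readout time*, and the correct output is the label of the state reached after $a_1\dots a_n$.

The network *models* the FSA if it does so with a margin. That is, there is a $\delta>0$ such that any two activation vectors that occur at readout times, and call for different outputs, are at least $\delta$ apart. The two vectors may come from different words and different steps. Equivalently, some continuous function on $[0,1]^N$ reads off the correct output.

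The simplest example is the *pulse code*. Each symbol has its own input line, on which it appears with amplitude $\rho(\tau)$, the piecewise linear function through

$$(0,0),\quad(\tfrac14,0),\quad(\tfrac12,1),\quad(\tfrac34,1),\quad(1,0).$$

The other lines are zero. Here $W=[0,\frac14]$ and $\beta\le\frac14$, so every plateau and every window is sampled at least once.

An FSA is *minimal* if all its states are reachable and any two are distinguished by the output after some word. It is *counter-free* if no word permutes two or more of its states cyclically (McNaughton and Papert, 1971). Section 3 proves that, for every choice of waveforms, window and drift range, a continuous RCC network can model a minimal FSA only if it is counter-free. It also proves the converse for the pulse code. Section 4 treats random drift and blurred symbols, and Section 5 shows that the assumptions are needed.

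## 2  Existing Proofs

Giles et al. (1995) and Kremer (1996) bounded the periods with which sigmoid and threshold RCC networks can respond to periodic input. Ring (1998) allowed any transfer function with $k$ output values and attacked it with a ring automaton of $k+1$ states. He extended this to continuous units informally, by counting the values on which a unit settles under constant input. His automaton depends on the units, and it has to. If the states of a given FSA are coded as numbers, its transition table can be interpolated by one continuous transfer function.

Knorozova and Ronca (2024a, 2024b) showed that the regular languages recognized by tanh cascades with positive self-weights are exactly the counter-free ones. They also showed that other units escape this bound, and that units implementing finite simple groups would yield every regular language. At finite precision, diagonal linear recurrences likewise gain power when their gates may be negative or complex (Sarrof et al., 2024; Grazzi et al., 2025; Shakerinava et al., 2026). In all of this work the answer depends on the kind of unit, and symbols arrive exactly one per step.

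The proof below reuses Ring's observation that histories which a cascade has merged stay merged. Two further ideas come from elsewhere. The first is that a connected family of inputs forces a continuous device through intermediate states (Marino, 1981). This does not by itself prevent computation, as the two-unit network of Section 5 shows. The second is the use of Ellis's semigroup to study order-preserving forced systems (see Shen and Yi, 1998). The units here need not preserve order. The new step is that drift makes the order of two permanently separated trajectories depend only on the elapsed time, and this turns out to suffice.

## 3  Details of the Proof

The proof first shows that a continuous RCC network cannot count the periods of a periodic signal. If it could, there would be a lowest unit affected by the passing of one extra period. Every further period would push that unit in the same direction by at least a fixed amount, which is impossible for a bounded unit. This is made exact by passing to limits of long inputs.

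Fix a continuous signal $s$ of period $m$, an integer $k\ge2$, and a continuous RCC network. Let

$$X=(\mathbb R/km\mathbb Z)\times[0,1]^N .$$

A point $p=(y,V)$ of $X$ records the activations together with the position in the signal, counted modulo $k$ periods. A step $\theta\in J$ sends $(y,V)$ to $(y+\theta,V')$, where $V'$ is given by Equation 1 with input $s(y+\theta)$. For a sequence of steps $w\in J^t$, let $F_w:X\to X$ be the resulting map. Then $F_wp$ is continuous in $w$ and $p$ jointly. Let $T(y,V)=(y+m,V)$ be the *slip* by one period.

Elapsed time is recorded separately. Let $\Omega$ be the compact space of sign sequences $\omega_0\omega_1\omega_2\dots$, on which every step acts by the left shift. Each $w\in J^t$ with $t\ge1$ thus gives a pair of maps, $F_w$ on $X$ and the $t$-fold shift on $\Omega$. Let $E$ be the closure of the set of these pairs under pointwise convergence, and write $ap$ and $a\omega$ for the two actions of $a\in E$.

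The space $E$ is compact and Hausdorff. Since the original maps are continuous, $E$ is closed under composition, and $a\mapsto ab$ is continuous for each $b$. The following properties hold for every $F_w$ and pass to limits, so they hold for every $a\in E$.

- **(A)** If two points agree in $y,V_0,\dots,V_x$, then so do their images under $a$.
- **(B)** The map $a$ commutes with $T$.
- **(C)** The map $a$ adds to $y$ a constant $\Delta(a)$. Hence $\Delta(ab)=\Delta(a)+\Delta(b)$.

Property (A) is the RCC structure.

**Lemma 1** *There is an $e\in E$ with $ee=e$ such that $eEe$ is a group with identity $e$, and such that for every $a\in E$ some $b\in E$ satisfies $bae=e$.*

**Proof:** A compact Hausdorff semigroup in which every map $a\mapsto ab$ is continuous has a minimal left ideal $L$. This ideal contains an idempotent $e$, and $eEe$ is a group with identity $e$ (Ellis, 1969; Hindman and Strauss, 1998, Chapters 1 and 2). For any $a$, the set $Eae$ is a left ideal contained in $L$. It therefore equals $L$ and contains $e$. ∎

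**Lemma 2** *Let $p$ and $p'$ be fixed by $e$. Suppose that they agree in $y$ and in all units below $x$, but differ in $V_x$. Put*

$$D(a)=V_x(ap')-V_x(ap),\qquad a\in E .$$

*Then $|D|$ has a positive lower bound on $E$. Furthermore, $D(a)$ and $D(a')$ have the same sign whenever $a$ and $a'$ act identically on $\Omega$.*

**Proof:** Suppose $D(a)=0$. By (A), $ap$ and $ap'$ agree in $y$ and in all units below $x$, so they agree in $y,V_0,\dots,V_x$. Choose $b$ with $bae=e$. Then $p=bap$ and $p'=bap'$, and by (A) these also agree in $V_x$, a contradiction. So $D$ never vanishes. It is continuous on the compact space $E$, which gives the lower bound and makes the sign of $D$ continuous.

For each $t\ge1$, the function $w\mapsto D(F_w)$ is continuous and nonzero on the *connected* set $J^t$. Its sign is therefore a constant $\omega_t$. Choosing $\omega_0$ arbitrarily gives an $\omega\in\Omega$ for which

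$$\operatorname{sign}D(a)=(a\omega)_0 \tag{3}$$

holds whenever $a$ comes from a finite sequence of steps. Both sides are continuous in $a$, so Equation 3 holds throughout $E$. Its right side depends only on the action of $a$ on $\Omega$. ∎

**Lemma 3** *For every starting point $p_0\in X$ there is a $p\in X$ such that both $p$ and $Tp$ are limits of points of the form $F_wp_0$.*

**Proof:** Choose $t$ with $t(\beta-\alpha)\ge m$. Then there are $w,w'\in J^t$ such that the steps of $w'$ add up to exactly $m$ more than those of $w$. In the group $eEe$, put

$$b=eF_we,\qquad b'=eF_{w'}e,\qquad g=b^{-1}b' .$$

Since $ee=e$, property (C) gives $\Delta(e)=0$, and so $\Delta(g)=m$. Since $w$ and $w'$ have the same length, $b$ and $b'$ act identically on $\Omega$. Hence $g$, and every positive power of $g$, acts on $\Omega$ exactly as $e$ does. Informally, $g$ advances the signal by one extra period and takes no extra time.

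Let $p=ep_0$ and $p'=T^{-1}gp$. These points have the same $y$. Both are fixed by $e$, because $eg=g$ and $e$ commutes with $T$.

Suppose $p'\ne p$. Let $x$ be the lowest unit in which they differ, and apply Lemma 2. The slip commutes with $g$ and changes no activation, so

$$D(g^n)=V_x(g^{n+1}p)-V_x(g^np),\qquad n\ge1 .$$

These differences all have the sign of $D(e)$, and their sizes are bounded below by a positive constant. The sequence $V_x(g^np)$ is therefore unbounded, although it lies in $[0,1]$.

Thus $p'=p$, which means $gp=Tp$. The points $p=ep_0$ and $Tp=(ge)p_0$ are images of $p_0$ under elements of $E$, so they are limits of points $F_wp_0$. ∎

**Theorem 1** *Fix any continuous waveforms, any window, and any drift range as in Section 1. If a continuous RCC network of any size models a minimal FSA with a margin, then the FSA is counter-free.*

**Proof:** Suppose that a word $v$ of length $m$ cycles through distinct states $q_0,q_1,\dots,q_{k-1}$, with $k\ge2$. By minimality, some word $u$ leads to $q_0$, and some word $z$ produces different outputs from $q_0$ and $q_1$.

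Present $uvvv\dots$ to the network. Beyond $u$ the signal has period $m$. Take $y=\tau-|u|$ modulo $km$, and let $p_0$ be a point reached after $u$ has ended. Lemma 3 gives an activation vector $V$, a number $y\in[0,km)$, and two sequences of runs, indexed by $j$, with these properties. The final activations of both sequences tend to $V$, and their final positions are

$$|u|+n_jkm+y+o(1)\qquad\text{and}\qquad|u|+n'_jkm+y+m+o(1)$$

for some integers $n_j,n'_j$.

Fix an interior point $\xi$ of $W$. Every sufficiently large number is a sum of steps from $J$. So for some integer $K\ge2$, one fixed sequence of steps adds up to $Kkm-y+|z|+\xi$. Continue all the runs with these steps, letting their input words be

$$u\,v^{k(n_j+K)}\,z\,a\,a\dots\qquad\text{and}\qquad u\,v^{k(n'_j+K)+1}\,z\,a\,a\dots$$

respectively, where $a$ is any symbol. For large $j$, this leaves the part of the signal already read unchanged.

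The signals still to be read are the same in both cases, up to a time shift that tends to zero. By continuity, the two sequences of final activations have a common limit. For large $j$, both runs end in the window that follows $z$. One calls for the output of $z$ from $q_0$, and the other for its output from $q_1$. These differ, so there is no margin. ∎

Theorem 1 excludes parity and each of Ring's automata, as well as the two-state FSA that flips on every symbol. For the pulse code, nothing else is excluded.

**Theorem 2** *Under the pulse code, with any drift range satisfying $\beta\le\frac14$, the following are equivalent for a minimal FSA.*

1. *Some continuous RCC network models it with a margin.*
2. *Some RCC network of first-order logistic units with nonnegative self-weights models it with a margin.*
3. *It is counter-free.*

**Proof:** Clearly (2) implies (1), and (1) implies (3) by Theorem 1. Assume (3).

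By the theorem of Krohn and Rhodes (1965), a counter-free FSA is simulated by a cascade of flip-flops. Precisely, there are bits $c_0,\dots,c_{L-1}$, with fixed initial values, whose values after any word determine the state of the FSA. On each symbol, bit $j$ is set, reset, or kept. Which of these happens depends only on the symbol and the old values of $c_0,\dots,c_{j-1}$.

Each bit is stored in a master latch $M_j$ and a slave latch $S_j$, as in two-phase logic. The latches are sigmoid flip-flops like those of Knorozova and Ronca (2024a). Let $\sigma(z)=1/(1+e^{-\gamma z})$, and let $\rho=\sum_a i_a$ be the current amplitude. For $j=0,\dots,L-1$ in turn, add the following units, with one gate $A_{j,a,c}$ for each symbol $a$ and each $c\in\{0,1\}^j$:

$$\begin{aligned}
A_{j,a,c}&=\sigma\Big(i_a-\sum_{l<j}|S_l-c_l|-\tfrac34\Big),\\
M_j&=\sigma\Big(M_j(t-1)+\sum_{(a,c)\text{ sets }j}A_{j,a,c}-\sum_{(a,c)\text{ resets }j}A_{j,a,c}-\tfrac12\Big),\\
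B_j^+&=\sigma\big(M_j-\rho-\tfrac34\big),\qquad B_j^-=\sigma\big(1-M_j-\rho-\tfrac34\big),\\
S_j&=\sigma\big(S_j(t-1)+B_j^+-B_j^--\tfrac12\big).
\end{aligned}$$

Unmarked values are current ones. Since $|S_l-c_l|$ is either $S_l$ or $1-S_l$, all units are first-order, and they are in RCC order. Both layers of latches start at the initial bit vector.

Let $N$ be the number of units and $\eta=1/(8N)$. Choose the gain $\gamma$ so that $\sigma(-\frac18)\le\eta$. Call a value *off* if it is at most $\eta$, and *on* if it is at least $1-\eta$. The errors in any one sum total at most $\frac18$, so the following rules hold.

- Suppose all the negative gates of a latch are off. Then the latch stays on if it was on, and it turns on if a positive gate is on. The symmetric rule holds for turning off.
- $A_{j,a,c}$ is off if $i_a\le\frac12$, or if some $S_l$ holds the bit opposite to $c_l$. It is on if $i_a=1$ and these slaves hold $c$.
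- Both $B_j^+$ and $B_j^-$ are off if $\rho\ge\frac12$. If $M_j$ holds a bit, the gate for the opposite bit is off, and the gate for that bit is on when $\rho=0$.

Suppose both layers hold the bit vector $c$ at a readout time, and the next symbol should change it to $c'$. The rules give this schedule:

| Samples | Masters | Slaves |
|:--|:--:|:--:|
| rest of the window, and rising with $\rho\le\frac12$ | $c$ | $c$ |
| rising with $\frac12<\rho<1$ | in transit | $c$ |
| plateau, and falling with $\rho>\frac12$ | $c'$ | $c$ |
| falling with $0<\rho\le\frac12$ | $c'$ | in transit |
| next window | $c'$ | $c'$ |

A layer in transit affects no other latch, because all the gates that read it are off. The masters of kept bits are undisturbed throughout. At least one sample falls on the plateau and at least one in the next window, so both transits are completed. By induction, the slaves hold the correct bits at every readout time. This gives a margin of $1-2\eta$. ∎

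## 4  Random Drift and Blurred Symbols

The steps in Theorem 1 need not be chosen by an adversary.

**Theorem 3** *Fix waveforms, a window and a drift range $J$ as in Section 1. Present the word $aaa\dots$ to a continuous RCC network, with independent, identically distributed steps whose distribution has support $J$. Let $R:[0,1]^N\to\mathbb R$ be continuous, and let $\varepsilon>0$. Then, with probability one, the readout times at which $R(V(t))$ differs from the parity of the number of completed symbols by more than $\frac12-\varepsilon$ have positive lower density.*

**Proof:** Take $m=1$ and $k=2$, so that $y$ determines the correct parity. Let $O\subseteq X$ be the open set on which $y\bmod1$ is interior to $W$ and the error exceeds $\frac12-\varepsilon$.

Given any $p_0$, take $p$ and $Tp$ from Lemma 3. Apply to both the same further steps, chosen to bring $y\bmod 1$ into the interior of $W$. The two resulting points have equal activations and opposite parities, so one of them lies in $O$. By continuity, $F_wp_0\in O$ for some $w$.

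This condition is open in $p_0$ and $w$. Since $X$ is compact, there are constants $\ell$ and $c>0$ such that, from every point, the run enters $O$ within $\ell$ steps with probability at least $c$. Apply the strong law for bounded martingale differences to consecutive blocks of $\ell$ steps. It shows that, almost surely, the blocks containing a visit to $O$ have lower density at least $c$. ∎

Lemma 3 also applies when the FSA receives one symbol per network step, provided that a symbol may occasionally be blurred. Let each input be a convex combination of one-hot vectors. A *reading* chooses at each step a symbol of positive weight. Following the convention for metastability-containing circuits (Friedrichs et al., 2018), require the network to identify the state, with a margin, whenever all readings lead to the same state.

Let the *one-way ring* have states and symbols $0,1,2$, and initial state $0$. Symbol $x$ sends state $x$ to $x+1\bmod3$ and leaves the other states alone.

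**Theorem 4** *With blurred symbols, no continuous RCC network models the three-state one-way ring with a margin. This holds even if blurring occurs only at isolated steps, between the symbols that precede and follow. One continuous unit models any two-state FSA with blurred symbols.*

**Proof:** Let $s$ have period 3. On the intervals $[0,\frac23]$, $[1,\frac53]$ and $[2,\frac83]$, let it equal the one-hot vectors of $1$, $0$ and $2$ respectively, and let it be linear in between. Sample it with $J=[\frac13,\frac23]$. Each of these intervals is sampled at least once, and each open gap between them at most once.

Repeating a symbol has no further effect on the ring. All readings therefore agree at every unblurred step. The word $102$ exchanges states $0$ and $1$. So at a sample in $[3n,3n+\frac23]$, the state is $0$ for even $n$ and $2$ for odd $n$.

Apply Lemma 3 with $m=3$ and $k=2$, and append common steps that bring $y\bmod3$ into $(0,\frac23)$. This gives arbitrarily close activations for states $0$ and $2$.

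For an FSA with states $0$ and $1$, extend each transition affinely to a map $h_a$ of $[0,1]$. Put $V(t)=\sum_a i_a(t)\,h_a(V(t-1))$. Then $V(t)$ is the probability of state $1$ under a random reading, so it equals the state whenever all readings agree. ∎

## 5  Necessity of the Assumptions

Theorem 1 fails if the structure, the continuity, the drift, or the margin is given up. The examples use the pulse code and the gates

$$G_a=\max(0,2i_a-1),\qquad G=\sum_aG_a,\qquad H=\max(0,1-2\rho).$$

**The structure.** Code the states of any FSA as numbers in $[0,1]$, and extend each transition to a continuous map $h_a$ of $[0,1]$. Starting both units at the initial state, put

$$\begin{aligned}
M(t)&=M(t-1)+\sum_aG_a\,\big[h_a(S(t-1))-M(t-1)\big],\\
S(t)&=S(t-1)+H\,\big[M(t)-S(t-1)\big].
\end{aligned}$$

These units follow the schedule in the proof of Theorem 2, and they hold the exact state at every readout time. Thus two bounded continuous units model every FSA with a margin. They differ from an RCC network by the single connection from $S$ back to $M$.

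**Continuity and drift.** A discontinuous unit can threshold its inputs at $\frac12$. With two values per state, recording whether the current pulse has been counted, it models any FSA. If instead the clock is locked at $\tau_t=t/4$, all inputs are already 0 or 1, and the same finite table can be interpolated continuously.

**The margin.** Let $P$ equal $n+\frac12$ on each interval $[n,n+\frac12]$, and let it be linear in between. Put $Q(c)=P(c-\frac12)+\frac12$. Starting from $c=0$, the update

$$c\leftarrow c+G\,[P(c)-c]+H\,[Q(c)-c]$$

advances $c$ by $\frac12$ during each pulse, and by another $\frac12$ as the pulse ends. At readout times, $c$ is the exact number of pulses. Its increments are bounded, so in the coordinate $V=c/(1+c)$ the update extends continuously to $[0,1]$. This is a bounded continuous unit that determines the parity of the count, but with no margin. In the coordinate $c$ it has a margin but is unbounded.

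## 6  Conclusion

When the sampling clock drifts, however slightly, an RCC network of bounded continuous units that keeps a margin can model a minimal FSA only if it is counter-free. For pulse-coded inputs, ordinary sigmoid units already attain this bound. In this setting no ingenuity in the design of continuous transfer functions adds a single automaton, whereas one feedback connection between two units adds all of them.

The proof uses compactness and gives no estimate of how soon a network fails. It also uses the freedom to vary each step, and it leaves open what happens when the sampling rate is unknown but exactly constant.
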